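\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Learning outside the Native Space from Non-Random Data:\\
The Exact Reach of Gaussian Ridgeless Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal Recovery certifies kernel ridgeless regression on arbitrary data, provided that the target function lies in the native space of the kernel. For the Gaussian kernel, this proviso excludes even the nonzero constants. We determine what remains when it is dropped, for noiseless data in a cube of dimension $d\ge2$. First, a continuous function is learned from every quasi-uniform sequence of points if and only if it is entire of order at most two. For every other function, some quasi-uniform sequence produces test errors as large as $\exp(c\,m^{1/d}\log m)$ from $m$ points. Second, a continuous function is learned from every dense sequence if and only if it lies in the native space. Third, every entire function is almost surely learned from independent and identically distributed (IID) points. Evenly spread data are therefore no substitute for random data. The results hold for the optimal recovery map of any fixed finite-dimensional hypothesis space.
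\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a learner receives the exact values
\[
y_i=f(x_i),\qquad i\in[1:m],
\]
of a continuous function $f$ at distinct points of a closed cube $\Omega\subseteq\R^d$. Kernel ridgeless regression returns the interpolant of smallest norm in the native space $\Hc$ of a kernel, i.e., in its reproducing kernel Hilbert space. Foucart, Liao, Shahrampour, and Wang \cite{FLSW}, building on \cite{Binev}, placed this method in a family of maps indexed by a hypothesis space $V\subseteq\Hc$. Each of these maps is worst-case optimal whatever the points $x_i$, so that a model assumption on $f$ takes over the role of the IID assumption of Statistical Learning. They applied these maps to non-IID data with the Gaussian kernel $\exp(-|x-x'|^2/(2\sigma^2))$.

The model assumption includes the requirement $f\in\Hc$, which is severe for this kernel. As noted in \cite{FLSW}, no nonzero polynomial meets it \cite{Minh}. One would like to know whether indifference to the points survives outside $\Hc$. In dimension one it does: Yarotsky \cite{Yarotsky} proved that Gaussian interpolants at arbitrary points converge for every function that is analytic in a large enough complex domain. We show that the situation is different as soon as $d\ge2$:
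\begin{itemize}
\item The functions learned from \emph{every quasi-uniform} sequence are exactly the entire functions of order at most two (Theorem~\ref{ThmQU}).
\item The functions learned from \emph{every dense} sequence are exactly the elements of $\Hc$ (Theorem~\ref{ThmDense}). For the constant labels $y_i=1$, there is even a dense sequence whose successive predictors form a dense subset of $L_2(\Omega)$.
\item The functions learned from \emph{almost every IID} sequence include all functions holomorphic in a sufficiently large ball (Theorem~\ref{ThmIID}).
\end{itemize}
For instance, the exponential of the cube of a coordinate is learned from random points, while its predictors blow up on suitable evenly spread points.

\subsection{Why leave the native space?}
Inside $\Hc$, the convergence of Gaussian interpolation is well understood, see \cite{MN,Wendland,KS}, and see \cite{KO} for a recent critique of this kernel. A learner, however, has little reason to believe that $f\in\Hc$. For Sobolev kernels this hardly matters, since quasi-uniform points allow one to recover functions rougher than those of the native space \cite{NWW}. For the Gaussian kernel of fixed width on a bounded domain, the convergence results that we know of outside $\Hc$ are univariate \cite{PD,Yarotsky}, and they extend only to tensor grids. Ehring, Vogel, and Haasdonk \cite[Section~6]{EVH} recently asked for an explicit continuous function whose Gaussian interpolants fail to converge along some nested quasi-uniform sequence. Theorem~\ref{ThmQU} identifies all such functions on a cube of dimension $d\ge2$.

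\subsection{Noisy observations.}
Interpolating noisy labels is known to be inconsistent in fixed dimension for various kernels, see e.g.\ \cite{RZ,BBP}. The failures described here have a different origin, since the labels are exact and the target may be constant. They occur when the points lie on a hypersurface along which $f$ coincides with an element of $\Hc$ that is very different from $f$ elsewhere.

\section{The Optimal Recovery Setting}

Throughout, $d\ge2$. The cube $\Omega$, the width $\sigma$, and a finite-dimensional space $V\subseteq\Hc$ are fixed.

\subsection{The function space.}
After a translation and a dilation, we have $\sigma=1$ and $\Omega=[-w,w]^d$. Multiplication by $e^{|x|^2/2}$ maps the native space isometrically \cite{Minh} onto the space of entire functions $u=\sum_\alpha u_\alpha z^\alpha$ with real coefficients and
\begin{equation}\label{Fock}
\|u\|_\Hc^2=\sum_\alpha\alpha!\,u_\alpha^2=\pi^{-d}\int_{\C^d}|u(z)|^2e^{-|z|^2}dz<\infty .
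\end{equation}
This multiplication affects none of our three main statements, so in the proofs $\Hc$ denotes the space \eqref{Fock}. Its elements satisfy $|u(z)|\le\|u\|_\Hc e^{|z|^2/2}$.

We write $\|\cdot\|_\Omega$ for the uniform norm on $\Omega$, $\Pi_k$ for the real polynomials of total degree at most $k$, $u_{[j]}$ for the homogeneous part of degree $j$ of $u$, and $T_ku=\sum_{j\le k}u_{[j]}$. For $k\ge1$, $p\in\Pi_k$, and $u\in\Hc$, we have
\begin{align}
\|p\|_\Hc&\le C^kk^{k/2}\|p\|_\Omega,\label{Inv}\\
\|u-T_ku\|_\Omega&\le C^kk^{-k/2}\|u\|_\Hc,\label{Tail}\\
\|\nabla p\|_\Omega&\le C^k\|p\|_{L_2(\Omega)},\label{Markov}
\end{align}
with $C$ depending only on $\Omega$. Indeed, a Legendre expansion bounds the coefficients of $p$ by $C^k\|p\|_{L_2(\Omega)}$, which gives \eqref{Inv} and \eqref{Markov}, while \eqref{Tail} follows from the Cauchy--Schwarz inequality. We also use the Remez inequality of \cite{BG}: if $S\subseteq\Omega$ has positive measure, then
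\begin{equation}\label{Remez}
\|p\|_\Omega\le(4d|\Omega|/|S|)^k\sup\nolimits_S|p|,\qquad p\in\Pi_k .
\end{equation}

An entire function $f$ has \emph{order at most two} if $|f(z)|=O(\exp|z|^{2+\varepsilon})$ for all $\varepsilon>0$. By Cauchy's estimates, this means that
\begin{equation}\label{Order}
\|f_{[j]}\|_\Omega\le e^{O(j)}j^{-aj},\qquad j\ge1,
\end{equation}
holds for every $a<1/2$. Entire functions are identified with their restrictions to $\Omega$.

\subsection{The recovery map.}
Say that a finite set $X\subseteq\Omega$ \emph{determines} $V$ if no nonzero element of $V$ vanishes on $X$. The optimal recovery map of \cite{Binev,FLSW} then outputs
\[
R_Xf:=\operatorname{argmin}\{\dist(u,V):u\in\Hc,\ u=f\text{ on }X\}.
\]
It makes sense for any function $f$, and $V=\{0\}$ gives ridgeless regression. The compatibility indicator
\[
\mu_X:=\sup\{\|v\|_\Hc/\dist(v,V):v\in\Hc\setminus\{0\},\ v=0\text{ on }X\}
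\]
is finite and does not increase when $X$ is enlarged. By the triangle inequality,
\begin{equation}\label{Stab}
\|R_Xf-u\|_\Hc\le2\mu_X\|u\|_\Hc\qquad\text{whenever }u\in\Hc\text{ and }u=f\text{ on }X.
\end{equation}
Interpolation and \eqref{Stab} are the only properties of $R_X$ that will be used.

\subsection{The evaluation points.}
The fill distance and the separation of $X$ are
\[
h(X)=\max_{x\in\Omega}\dist(x,X),\qquad q(X)=\min\{|x-x'|:x\ne x'\in X\}.
\]
For a sequence of distinct points, put $X_m=\{x_1,\ldots,x_m\}$. The sequence is \emph{quasi-uniform} if $h(X_m)/q(X_m)$ is bounded. In this case $h(X_m)\asymp q(X_m)\asymp m^{-1/d}$. The sets $X_m$ eventually determine $V$ if the sequence is dense. The same holds almost surely for IID points with a density, because the zero set of a nonzero analytic function is null.

\subsection{A bound on the test error.}
Given $1\le k\le K$ and $B\ge1$, consider the following two properties of $X$:
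\begin{enumerate}
\item[(N)] $\|p\|_\Omega\le B\max_X|p|$ for all $p\in\Pi_k$;
\item[(I)] any data on $X$ bounded by one are interpolated by some $p\in\Pi_K$ with $\|p\|_\Omega\le B$.
\end{enumerate}

\begin{lemma}\label{LemErr}
If $X$ determines $V$ and satisfies (N) and (I), then, for any polynomial $P$,
\[
\|f-R_Xf\|_\Omega\le(1+\mu_X)B^2C^Kk^{-k/2}\big(\|P\|_\Hc+K^{K/2}\|f-P\|_\Omega\big),
\]
where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
Add to $P$ the interpolant of $f-P$ provided by (I). This gives an interpolant $u$ of $f$ with $\|f-u\|_\Omega\le2B\|f-P\|_\Omega$ and, by \eqref{Inv},
\[
\|u\|_\Hc\le\|P\|_\Hc+BC^KK^{K/2}\|f-P\|_\Omega .
\]
If $v\in\Hc$ vanishes on $X$, then (N) applied to $T_kv$, together with \eqref{Tail}, yields
\begin{equation}\label{Power}
\|v\|_\Omega\le2BC^kk^{-k/2}\|v\|_\Hc .
\end{equation}
Take $v=R_Xf-u$ and use \eqref{Stab}.
\end{proof}

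\section{Learning from Quasi-Uniform Data}

\begin{theorem}\label{ThmQU}
Let $f$ be continuous on $\Omega$.
\begin{enumerate}
\item[(a)] If $f$ is entire of order at most two, then for every quasi-uniform sequence there is $c>0$ such that
\[
\|f-R_{X_m}f\|_\Omega\le\exp(-c\,m^{1/d}\log m)\qquad\text{for all large }m.
\]
\item[(b)] Otherwise, there exist a quasi-uniform sequence and $c>0$ such that
\[
\|f-R_{X_m}f\|_{L_2(\Omega)}\ge\exp(c\,m^{1/d}\log m)\qquad\text{for infinitely many }m.
\]
\end{enumerate}
\end{theorem}

\subsection{Convergence.}
\begin{proof}[Proof of Theorem~\ref{ThmQU}(a)]
By a lemma of Madych and Nelson \cite[Lemma~1]{MN}, (N) holds with $k=\lfloor c/h(X)\rfloor$ and $B=C^k$ when $h(X)$ is small, where $c,C>0$ depend only on $\Omega$.

For (I), let $D$ be the diameter of $\Omega$, let $l$ be odd, and let $\phi(t)=\sin(l\arcsin t)/(lt)$. This is an even polynomial with $\phi(0)=1$ and $|\phi(t)|\le\min\{1,1/(l|t|)\}$ on $[-1,1]$. The matrix $[\phi(|x-x'|/D)^{d+1}]_{x,x'\in X}$ has unit diagonal and off-diagonal absolute row sums $O((l\,q(X))^{-d-1})$. These sums are at most $1/2$ for some $l\asymp1/q(X)$. Hence (I) holds with $K\asymp1/q(X)$ and $B=2|X|$.

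Lemma~\ref{LemErr} thus applies to $X_m$ with $k\asymp K\asymp m^{1/d}$ and $B=e^{O(K)}$. Take $P=T_{2K}f$ and use \eqref{Order} with $a=1/2-\varepsilon$, where $0<\varepsilon\le1/4$. Then $\|f-P\|_\Omega\le e^{O(K)}K^{-K/2}$ and $\|P\|_\Hc\le e^{O(K)}K^{2\varepsilon K}$. The error is at most $e^{O(K)}k^{-k/2}K^{2\varepsilon K}$, and a small $\varepsilon$ gives the result.
\end{proof}

\subsection{Planting the data on a hypersurface.}
For the rest of the section, we \emph{assume that the conclusion of (b) fails}, and we aim to establish \eqref{Order} for every $a<1/2$. We first turn this assumption on sequences into a uniform bound on finite sets.

\begin{lemma}\label{LemUnif}
For any $\rho\ge1$ and $\beta>0$, there is a finite set $Y\subseteq\Omega$ determining $V$ such that, for all large $K$,
\[
X\supseteq Y,\quad q(X)\ge\frac1{\rho K},\quad h(X)\le\frac\rho K
\qquad\Longrightarrow\qquad\|R_Xf\|_{L_2(\Omega)}\le K^{\beta K}.
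\]
\end{lemma}

\begin{proof}
Otherwise, there are sets $Y_1\subseteq Y_2\subseteq\cdots$ violating the implication with integers $K_j\to\infty$. Enumerate $Y_1$ arbitrarily. Then enumerate each $Y_{j+1}\setminus Y_j$ by always selecting a point farthest from those already listed.

Let $X$ be an initial segment with $Y_j\subsetneq X\subseteq Y_{j+1}$, and let $t$ be the distance from its last point to the previous ones. These distances do not increase within a stage, so $q(X)=\min\{q(Y_j),t\}$. Moreover,
\[
h(X)\le h(Y_j)\le\rho^2q(Y_j),\qquad h(X)\le h(Y_{j+1})+t\le(\rho^2+1)t .
\]
The sequence is therefore quasi-uniform. Since $|Y_j|\asymp K_j^d$, it satisfies the conclusion of (b), a contradiction.
\end{proof}

Fix $\beta\in(0,1/8]$ and put $r=w/2$. Let $Y$ be given by Lemma~\ref{LemUnif} for a value $\rho=\rho(\beta,\Omega)$ specified below. A \emph{frame} is a triple $(x_0,e,e')$, with $e,e'$ orthonormal, such that the segment $\{x_0+te:t\in[0,r]\}$ lies in $\Omega^\circ\setminus Y$. Here $\Omega^\circ$ is the interior of $\Omega$. For every $x_0\in\Omega^\circ\setminus Y$, the possible directions $e$ form a nonempty open subset of the sphere. All the estimates below hold for large $K$, uniformly over any compact set of frames. Their constants may depend on $f$, $\beta$, and $Y$.

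Let $k$ be an odd integer with $|k-\beta K|\le1$, and consider the polynomial
\[
W(x)=\sin\Big(k\arcsin\frac{\langle e',x-x_0\rangle}{2D}\Big)\prod_{y\in Y}|x-y|^2 .
\]
By \eqref{Inv}, $\|W\|_\Hc\le e^{O(K)}K^{\beta K/2}$. Moreover,
\begin{equation}\label{Slope}
W(x_0+te+\tau e')/\tau\asymp k,\qquad t\in[0,r],\quad0<|\tau|\le K^{-2}.
\end{equation}

Call $t_0,\ldots,t_K\in[0,r]$ \emph{separated} if their mutual distances are at least $r/(2K)$. Since $i!(K-i)!\ge K!/2^K$, the weights $\lambda_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ of the divided difference at separated nodes satisfy $|\lambda_i|^{\pm1}\le e^{O(K)}$.

The next lemma is the main step. It places the data where $f$ meets a steep polynomial. This caps the native norm of the predictor, and a predictor that is also moderate on $\Omega$ then forces a divided difference of the labels to be tiny.

\begin{lemma}\label{LemKey}
Let $u_0$ be a polynomial with $u_0=f$ on $Y$ and $\|u_0\|_\Omega=O(1)$, and let $|A|\ge K^{\beta K}$. Put
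\[
u=u_0+AW,\qquad Z=\{x\in\Omega:u(x)=f(x)\},\qquad\delta=\|f-u_0\|_\Omega/|A|.
\]
For any separated $t_0,\ldots,t_K$, there are points $z_i=x_0+t_ie+\tau_ie'\in Z$ with $|\tau_i|\le\delta$. Every such choice of points satisfies
\begin{equation}\label{DD}
\Big|\sum_{i=0}^K\lambda_if(z_i)\Big|\le e^{O(K)}\big(\delta K^{\beta K}+K^{-K/2}\|u\|_\Hc\big).
\end{equation}
\end{lemma}

\begin{proof}
The points $z_i$ exist by \eqref{Slope} and the intermediate value theorem.

Next we show that $Z$ is well spread. The hyperplanes on which the sine in $W$ equals $1$ or $-1$ alternate with gaps $O(1/k)$. Thus, within distance $C/k$ of any point of $\Omega$, with $C$ depending only on $\Omega$, there is a ball contained in $\Omega$ that meets a hyperplane of each sign in a disc of radius at least $1/k$. For large $k$, each disc contains a point at distance at least $1/k$ from $Y$. At this point $|W|\ge ck^{-2}$, so that $|AW|>\|f-u_0\|_\Omega$. Hence $f-u$ changes sign in the ball, and every point of $\Omega$ is within $C/k$ of $Z$.

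For large $K$, the set $Y\cup\{z_0,\ldots,z_K\}\subseteq Z$ has separation at least $r/(2K)$. Extend it to a maximal subset $X$ of $Z$ with this property. Then $h(X)\le C/k+r/(2K)$, so Lemma~\ref{LemUnif} applies to $X$ for a suitable $\rho(\beta,\Omega)$. The predictor $s=R_Xf$ therefore satisfies $\|s\|_{L_2(\Omega)}\le K^{\beta K}$. By \eqref{Stab}, it also satisfies $\|s\|_\Hc\le(1+2\mu_Y)\|u\|_\Hc$.

Put $S=T_{K-1}s$ and $\eta=K^{-K/2}\|u\|_\Hc$. From \eqref{Tail} and \eqref{Markov},
\[
\|s-S\|_\Omega\le e^{O(K)}\eta,\qquad\|\nabla S\|_\Omega\le e^{O(K)}(K^{\beta K}+\eta).
\]
As $f(z_i)=s(z_i)$ and $\delta\le1$, we obtain $|f(z_i)-S(x_0+t_ie)|\le e^{O(K)}(\delta K^{\beta K}+\eta)$. Finally, $\sum_i\lambda_iS(x_0+t_ie)=0$, because $S$ has degree less than $K$.
\end{proof}

We will pass from divided differences to the error $E_K(g)$ of best uniform approximation on $[0,r]$ by polynomials of degree at most $K$. The link is that
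\begin{equation}\label{Approx}
E_K(g)\le2r^K\sup\Big\{\Big|\sum_i\lambda_ig(t_i)\Big|:t_0,\ldots,t_K\text{ separated}\Big\}.
\end{equation}
To see this, let $\varepsilon$ be the supremum and let $P$ interpolate $g$ at the nodes $ir/K$, $i\in[0:K]$. Its coefficient of degree $K$ is at most $\varepsilon$ in modulus, so the divided differences of $g-P$ at separated nodes are at most $2\varepsilon$. Given $t\in[0,r]$, replace the node nearest to $t$ by $t$. The nodes remain separated, and we get $|g(t)-P(t)|\le2\varepsilon r^K$.

\subsection{From moderate predictors to entire targets.}
\begin{proof}[Proof of Theorem~\ref{ThmQU}(b)]
We apply Lemma~\ref{LemKey} three times.

\emph{Step 1: $f$ is locally H\"older.}
Take $\beta=1/16$ and a compact set of frames. For $z=x_0+\tau e'$, we claim that $\omega:=|f(z)-f(x_0)|\le|\tau|^{1/3}$ as soon as $|\tau|$ is small.

If not, the slope $M=\omega/|\tau|$ exceeds $|\tau|^{-2/3}$. Let $K$ be the least integer with $K^{K/4}\ge M$. Then $K$ is large and $|\tau|\le2\|f\|_\Omega/M\le K^{-2}$. Let $u_0$ interpolate $f$ on $Y\cup\{x_0\}$, with degree and coefficients $O(1)$, and choose $A$ so that $u(z)=f(z)$. Since $|u_0(z)-f(x_0)|=O(|\tau|)=o(\omega)$, \eqref{Slope} gives $|A|\asymp M/k$. Thus $|A|$ equals $K^{K/4}$ up to a factor $e^{O(K)}$, and the right-hand side of \eqref{DD} is at most $e^{O(K)}K^{-3K/16}$.

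Both $x_0$ and $z$ belong to $Z$, and $|\tau|\le|W(z)|\le\delta$. Apply \eqref{DD} with $t_i=ir/K$ and fixed $z_1,\ldots,z_K$, once with $z_0=x_0$ and once with $z_0=z$. Subtracting yields
\[
\omega\le e^{O(K)}K^{-3K/16}\le K^{-K/8}\le M^{-1/2}.
\]
This reads $\omega^3\le|\tau|$, a contradiction.

Near any point of $\Omega^\circ\setminus Y$, the claim applies to $d$ linearly independent directions $e'$. Hence $f$ is locally H\"older of exponent $1/3$ on $\Omega^\circ\setminus Y$.

\emph{Step 2: $f$ is entire.}
Keep $\beta=1/16$, let $u_0$ be a fixed interpolant of $f$ on $Y$, and take $A=K^{K/4}$. Put $g(t)=f(x_0+te)$. By Step~1, $|f(z_i)-g(t_i)|=O(K^{-K/12})$. So \eqref{DD} and \eqref{Approx} give
\[
E_K(g)\le e^{O(K)}K^{-K/12},
\]
uniformly over compact sets of frames.

Around any point of $\Omega^\circ\setminus Y$, choose a small parallelepiped whose edges follow $d$ possible directions $e$, and expand $f$ there in tensor Chebyshev polynomials. To bound the coefficient of index $\alpha$, integrate first in a variable carrying the largest index $n=\max_i\alpha_i\ge|\alpha|/d$. Orthogonality to lower degrees shows that this coefficient is at most $e^{O(n)}n^{-n/12}$. The expansion therefore converges on all of $\C^d$. So $f$ agrees locally with entire functions on the connected set $\Omega^\circ\setminus Y$. By the identity theorem and continuity, it agrees with a single one on $\Omega$.

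\emph{Step 3: $f$ has order at most two.}
We now know \eqref{Order} for $a=0$. Suppose that it holds for some $a\in[0,1/2)$, and put
\[
\gamma=\tfrac12-a,\qquad\theta=1-\gamma/4,\qquad a'=a+\gamma^2/4 .
\]
We prove \eqref{Order} for $a'$. Take $\beta=\gamma/4$, with the corresponding set $Y$, and take $A=K^{\gamma K/2}$. Let $u_0$ be $T_{\lfloor\theta K\rfloor}f$, corrected by a Lagrange interpolant of fixed degree so as to equal $f$ on $Y$. It is bounded on $\Omega$ because $f$ is entire. By \eqref{Order} and \eqref{Inv},
\[
\delta\le e^{O(K)}K^{-(a\theta+\gamma/2)K},\qquad
\|u\|_\Hc\le e^{O(K)}\big(K^{\gamma\theta K}+K^{5\gamma K/8}\big)\le e^{O(K)}K^{\gamma\theta K}.
\]
Observe that $a\theta+\gamma/2-\beta\ge a+\gamma/8\ge a'$ and that $1/2-\gamma\theta=a'$. Since $f$ is Lipschitz, \eqref{DD} and \eqref{Approx} imply $E_K(g)\le e^{O(K)}K^{-a'K}$.

Apply this to the segments $\{te:w/4\le t\le3w/4\}$, with $e$ in a closed spherical cap chosen so that they avoid $Y$. Let $P_K$ be the best approximant of degree at most $K$ to $t\mapsto f(te)$ on $[w/4,3w/4]$. The coefficients of $P_K-P_{K-1}$ are at most $e^{O(K)}K^{-a'K}$. Hence $P_K(t)\to f(te)$ locally uniformly in $\C$, and summing the coefficients of $t^j$ over $K\ge j$ gives
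\[
|f_{[j]}(e)|\le e^{O(j)}j^{-a'j}
\]
uniformly on the cap. Homogeneity and \eqref{Remez} now give \eqref{Order} for $a'$.

The iterates of $a\mapsto a+(1/2-a)^2/4$ starting from $0$ tend to $1/2$. So $f$ has order at most two whenever the conclusion of (b) fails.
\end{proof}

\section{Learning from Arbitrary Dense Data}

Without any control on the spacing of the points, the assumption $f\in\Hc$ becomes necessary.

\begin{theorem}\label{ThmDense}
Let $f$ be continuous on $\Omega$.
\begin{enumerate}
\item[(a)] If $f\in\Hc$, then $R_{X_m}f\to f$ uniformly on $\Omega$ for every dense sequence.
\item[(b)] Otherwise, there is a dense sequence for which $(R_{X_m}f)$ is unbounded in $L_2(\Omega)$. If $f\notin\Hc$ is entire of order at most two, the sequence can be chosen so that the predictors $R_{X_m}f$ form a dense subset of $L_2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with a standard observation. Let $u\in\Hc$ equal $f$ on a set $Z\subseteq\Omega$ on which no nonzero element of $\Hc$ vanishes. Let finite sets $X$ increase to a dense subset of $Z$. By \eqref{Stab}, the $R_Xf$ are eventually defined and bounded in $\Hc$. Each weak cluster point equals $u$ on $Z$, hence equals $u$. By \eqref{Tail}, $\Hc$ embeds compactly in the continuous functions on $\Omega$, so $R_Xf\to u$ uniformly. Taking $Z=\Omega$ proves (a).

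In view of Theorem~\ref{ThmQU}(b), it remains to treat an entire function $f\notin\Hc$ of order at most two. Let $(g_j)$ be continuous functions that are dense in $L_2(\Omega)$, and let $(\xi_j)$ be dense in $\Omega$. Start from a finite set determining $V$. At stage $j$, let $Y$ consist of $\xi_j$ and the points already chosen.

Modify $g_j$ by less than $1/j$ in $L_2(\Omega)$ to obtain a continuous function $g$ such that $f-g$ vanishes on $Y$ and takes both signs. Theorem~\ref{ThmUniq} in the appendix provides $u\in\Hc$ with $\|u-g\|_\Omega<1/j$ such that $Z=\{x\in\Omega:u(x)=f(x)\}$ contains $Y$ and no nonzero element of $\Hc$ vanishes on $Z$. By the observation, we can enlarge $Y$ to a finite set $X\subseteq Z$ with $\|R_Xf-u\|_\Omega<1/j$. This completes stage $j$, and the resulting sequence has the required properties.
\end{proof}

{\bf Remark.}
For constant labels and $V=\{0\}$, the bad sets must be extremely clustered. The Gramian $G$ of the original Gaussian kernel is the entrywise square of a correlation matrix, so Vyb\'iral's inequality \cite{Vybiral} gives $G\succeq\mathbf 1\mathbf 1^\top/m$. Hence $\|R_X1\|_\Hc^2=\mathbf 1^\top G^{-1}\mathbf 1\le m$. Applying \eqref{Power} to $R_{X\cup\{x\}}1-R_X1$ bounds the error at $x$ by $\sqrt{m+1}\exp(-c\,h^{-1}\log h^{-1})$ when $h=h(X)$ is small.

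\section{Relation to Statistical Learning}

The configurations built above are atypical, as the next result shows. It requires no lower bound on the density, so it also covers prediction in parts of $\Omega$ that contain no training data.

\begin{theorem}\label{ThmIID}
Let $x_1,x_2,\ldots$ be IID with a distribution $\nu$ of bounded density on $\Omega$. There is a ball of $\C^d$, depending only on $\Omega$, $\sigma$, and the bound on the density, for which the following holds almost surely. For every real-valued $f$ that extends holomorphically to this ball,
\[
\|f-R_{X_m}f\|_\Omega\le\exp(-m^{1/d})\qquad\text{for all large }m.
\]
\end{theorem}

Because of the factor $K^{K/2}k^{-k/2}$ in Lemma~\ref{LemErr}, we need (N) and (I) at almost the same degree. Oversampling by a constant factor would not do. The following lemma, which may be of independent interest, provides what is needed. Its separate treatment of small subsets is reminiscent of the method of \cite{RV} for random matrices.

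\begin{lemma}\label{LemRand}
With probability $1-O(m^{-2})$, the set $X_m$ satisfies (N) and (I) with $B=\exp(Cm^{1/d})$ and with degrees $k\le K$ that are both of the form $(d!\,m)^{1/d}+O(m^{1/(2d)})$.
\end{lemma}

\begin{proof}
By \eqref{Remez}, there is $c\in(0,1)$ such that
\begin{equation}\label{Small}
\nu\{|p|<(c\varepsilon)^l\}\le\varepsilon\qquad\text{for }l\ge1,\ \varepsilon\in(0,1),\ p\in\Pi_l,\ \|p\|_\Omega=1 .
\end{equation}
Let $\ell(s)=(d!\,s)^{1/d}+O(1)$ be the least $l\ge1$ with $\dim\Pi_l\ge s$. To any fewer than $s$ points we attach, measurably, a polynomial in $\Pi_{\ell(s)}$ of unit norm that vanishes on them.

Let $\Lambda(S,l)$ be the best constant in (I) for the set $S$ and the degree $l$, with $\Lambda(\emptyset,l)=0$. A \emph{fundamental polynomial} of $x\in S$ equals one at $x$ and zero on the rest of $S$. Suppose that $S'\subseteq S$ and that every $x\in S\setminus S'$ has a fundamental polynomial in $\Pi_l$ of norm at most $M$. Interpolating on $S'$ first and then correcting on $S\setminus S'$ shows that
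\begin{equation}\label{Peel}
1+\Lambda(S,l)\le(1+|S|M)(1+\Lambda(S',l)).
\end{equation}

\emph{Step 1: all subsets, at twice the critical degree.}
Fix a set of $s$ indices, let $S$ be the corresponding points, and put $\varepsilon=(s/(100m))^{20}$. For $x_i\in S$, let $p_i^-$ and $p_i^+$ in $\Pi_{\ell(s)}$ be attached to the points of $S$ with smaller and with larger index, respectively. By \eqref{Small} and successive conditioning, the probability that $|p_i^-(x_i)|<(c\varepsilon)^{\ell(s)}$ for at least $s/4$ indices is at most $2^s\varepsilon^{s/4}$. The same holds for $p_i^+$. The probability that either event occurs for some index set is at most
\[
\sum_{s=1}^m\Big(\frac{em}s\Big)^s2^{s+1}\Big(\frac s{100m}\Big)^{5s}\le\sum_{s=1}^m\Big(\frac s{100m}\Big)^{4s}=O(m^{-4}).
\]
Outside this event, more than half of the points of every $S\subseteq X_m$ have a fundamental polynomial proportional to $p_i^-p_i^+$, of norm at most $M=(c\varepsilon)^{-2\ell(s)}$. Note that
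\[
\log(1+sM)\le Cs^{1/d}\log(100m/s)\le C(sm)^{1/(2d)} .
\]
Iterate \eqref{Peel}. The size is at least halved each time, so these logarithms have a geometric majorant, and
\begin{equation}\label{Sub}
\Lambda(S,2\ell(|S|))\le\exp(Cm^{1/d})\qquad\text{for all }S\subseteq X_m .
\end{equation}

\emph{Step 2: property (I).}
Partition $[1:m]$ into blocks $J$ of size between $\sqrt m$ and $3\sqrt m$. Let $p_J\in\Pi_{\ell(m)}$ be attached to the points with index outside $J$. With $b=3^{-d}$, call $i\in J$ \emph{bad} if $|p_J(x_i)|<(cb/2)^{\ell(m)}$. Given the points outside $J$, these events are independent and have probability at most $b/2$. By Hoeffding's inequality and a union bound, at most $bm$ indices are bad, with probability $1-O(m^{-2})$.

Put $K=K(m):=\ell(m)+2\ell(\lceil3\sqrt m\rceil)$. If $i\in J$ is not bad, multiply $p_J/p_J(x_i)$ by the fundamental polynomial of $x_i$ within its block given by \eqref{Sub}. This is a fundamental polynomial for $X_m$, of degree at most $K$ and norm at most $\exp(Cm^{1/d})$. The set $S'$ of bad points satisfies $2\ell(|S'|)\le K$ for large $m$. So \eqref{Peel} and \eqref{Sub} prove (I).

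\emph{Step 3: property (N).}
Let $m'=m-\lceil C_1m^{1-1/(2d)}\rceil$ and $k=K(m')$, and apply Step~2 to $X_{m'}$. The space $N$ of elements of $\Pi_k$ vanishing on $X_{m'}$ then has dimension
\[
\dim\Pi_k-m'\le C_0m^{1-1/(2d)},
\]
where $C_0$ does not depend on $C_1$. The sets $\{p>t\}$, with $p\in N$ and $t\in\R$, have VC dimension at most $\dim N+1$. By the $\varepsilon$-net theorem \cite{HW}, a sample of size $C(\dim N+\log m)$ meets all those of measure at least $1/4$, with probability at least $1-m^{-2}$. For $C_1$ large, this applies to the last $m-m'$ points, which are independent of $N$. By \eqref{Small} with $\varepsilon=1/2$, we deduce that
\[
\|p\|_\Omega\le(3/c)^k\max\nolimits_{X_m}|p|,\qquad p\in N.
\]
For an arbitrary $p\in\Pi_k$, subtract its interpolant on $X_{m'}$ given by Step~2 and apply this inequality to the difference. This proves (N).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmIID}]
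By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{LemRand} holds almost surely for all large $m$. For such $m$, we have $m^{1/d}\le k\le K\le2k$ and $K^{K/2}k^{-k/2}\le e^K$.

Given $\theta\in(0,1/2)$, holomorphy in a ball of radius $2w\sqrt d/\theta$ implies $\|f_{[j]}\|_\Omega\le C_f\theta^j$. For $P=T_kf$, we get $\|f-P\|_\Omega\le C_f\theta^k$. By \eqref{Inv} and the log-convexity of $j\mapsto j^{j/2}$, we also get
\[
\|P\|_\Hc\le C_f(k+1)\big(1+(C\theta)^kk^{k/2}\big).
\]
Lemma~\ref{LemErr} bounds the error by $C_f(1+\mu_{X_m})C_2^k(\theta^k+k^{-k/2})$, where $C_2\ge1$ depends only on $\Omega$ and the bound on the density. Since $\mu_{X_m}$ is eventually finite and nonincreasing, the choice $\theta=e^{-2}/C_2$ completes the proof.
\end{proof}

\section{Conclusion}

In dimension at least two, the functions that Gaussian ridgeless regression can learn depend on what is assumed about the points. Density alone gives exactly the native space. Quasi-uniformity gives exactly the entire functions of order at most two. Independence gives a strictly larger class. Adding a fixed hypothesis space $V\subseteq\Hc$, such as the Taylor features of \cite{FLSW}, changes none of these conclusions. Several questions are left open, including:
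\begin{enumerate}
\item[(i)] finding the exact class for IID data, since Theorem~\ref{ThmIID} gives only a sufficient condition;
\item[(ii)] finding the critical order under a prescribed bound on $h(X_m)/q(X_m)$, since this bound depends on $f$ in Theorem~\ref{ThmQU}(b);
\item[(iii)] letting the space $V$ or the width $\sigma$ vary with $m$;
\item[(iv)] determining how much regularization suffices to prevent divergence.
\end{enumerate}

\section*{Appendix}

We construct here the hypersurfaces used for Theorem~\ref{ThmDense}. The idea is to make the complex zero set of $f-u$ irreducible, so that a real piece determines all of it, and to make $f-u$ so large that none of its nonzero multiples lies in $\Hc$. The irreducibility argument adapts the Morse-theoretic proof of the Lefschetz theorem \cite{Bott} and Donaldson's use of quantitative transversality \cite{Donaldson}.

We rely on Yomdin's quantitative Sard theorem \cite{Yomdin}, see also \cite[Section~5]{Donaldson}, in the following form. If $\psi$ is a real polynomial of degree at most $l$ and $\delta>0$, then the values of $\psi$ on $\{|x|\le1,\ |\nabla\psi(x)|\le\delta\}$ can be covered by $Cl^{\kappa}$ intervals of length $\delta$. The constants $C$ and $\kappa$ depend only on the number of variables.

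\begin{theorem}\label{ThmUniq}
Let $f\notin\Hc$ be entire of order at most two and real on $\Omega$, and let $Y\subseteq\Omega$ be finite. Let $g$ be a continuous function such that $f-g$ vanishes on $Y$ and takes both signs on $\Omega$. For every $\varepsilon>0$, there is $u\in\Hc$ with $u=f$ on $Y$ and $\|u-g\|_\Omega<\varepsilon$ such that no nonzero element of $\Hc$ vanishes on $\{x\in\Omega:u(x)=f(x)\}$.
\end{theorem}

\begin{proof}
Let $I$ be a linear operator of polynomial interpolation on $Y$, and let $\mathcal L_M$ be the space of elements of $\Pi_M$ that vanish on $Y$. With independent standard real Gaussians $\gamma_\alpha$, put
\[
U=\sum_\alpha\gamma_\alpha(1+|\alpha|)^{-d}\frac{z^\alpha}{\sqrt{\alpha!}},\qquad u=If+U-IU+p,\qquad G=f-u,
\]
where $p\in\mathcal L_M$. Since $\mathbb E\|U\|_\Hc^2<\infty$, almost surely $u\in\Hc$ and $G$ has order at most two. We first show that, almost surely, for all large $M$ and almost every $p\in\mathcal L_M$:
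\begin{enumerate}
\item[(P1)] with $\varpi(z)=e^{|z|^2/2}(1+|z|^2)^{-d}$, the means of $\log^+(\varpi/|G|)$ over the spheres $|z|=R$ of $\C^d$ are bounded along some sequence $R\to\infty$;
\item[(P2)] $\nabla G\ne0$ on $\{G=0\}$, and all critical points of $G$ in $\C^d$ are nondegenerate;
\item[(P3)] $|G(z)|+|\nabla G(z)|\to\infty$ as $|z|\to\infty$.
\end{enumerate}

\emph{Proof of (P1).}
Jensen's inequality for the Poisson distribution gives
\[
\mathbb E|U(z)|^2=\sum_j(1+j)^{-2d}\frac{|z|^{2j}}{j!}\ge\varpi(z)^2,
\]
whereas $\mathbb E|IU(z)|^2$ grows polynomially. So for fixed $p$ and large $|z|$, the real or the imaginary part of $G(z)$ is Gaussian with standard deviation at least $\varpi(z)/3$. Hence $\mathbb E\log^+(\varpi(z)/|G(z)|)\le C$. The claim follows from Fatou's lemma and Fubini's theorem.

\emph{Proof of (P2).}
Fix $U$ and a large $M$. By Hermite interpolation at $z$, $\bar z$, and $Y$, the map $p\mapsto(p(z),\nabla p(z))$ sends $\mathcal L_M$ onto $\C^{1+d}$ if $z\notin\R^d$, and onto $\R^{1+d}$ if $z\in\R^d\setminus Y$. Apply the parametric Sard theorem to $G$ and to $\nabla G$ on $\C^d\setminus\R^d$, and to their real restrictions on $\R^d\setminus Y$. At real points, the complex derivatives coincide with the real ones. This proves (P2) outside $Y$. At $z\in Y$, the map $p\mapsto\nabla p(z)$ is onto $\R^d$, so $\nabla G(z)\ne0$ for almost every $p$.

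\emph{Proof of (P3).}
Fix $U$ and $j\in[1:d]$, and let
\[
\chi(z)=z_j^{M-|Y|}\prod_{y\in Y}(z_j-y_j)\in\mathcal L_M .
\]
Along a line of $\mathcal L_M$ parallel to $\chi$, write $G=G_0-t\chi$ with $t\in\R$. Consider a lattice point $\zeta\in(\mathbb Z+i\mathbb Z)^d$ with $R=|\zeta|$ large and $|\zeta_j|\ge R/\sqrt d$. On the ball $B(\zeta,2\sqrt d)$, we have $|\chi|\ge cR^M$, $|\nabla\chi|\le|\chi|$, and $|G_0/\chi|\le\exp(R^3)$. By Cauchy's estimates, the Taylor polynomial $\Psi$ of degree $\lceil R^4\rceil$ of $G_0/\chi$ at $\zeta$ approximates this function and its gradient within $R^{-M}$ on $B(\zeta,\sqrt d)$.

Suppose that $|G|+|\nabla G|\le R$ at some point of $B(\zeta,\sqrt d)$. Then $|\Psi-t|+|\nabla\Psi|\le CR^{1-M}$ at this point. By the quantitative Sard theorem applied to $\operatorname{Re}\Psi$, this confines $t$ to a set of measure $O(R^{4\kappa+1-M})$. These measures are summable over $\zeta$ once $M>4\kappa+1+2d$. So for almost every $t$, only finitely many $\zeta$ are concerned. Fubini's theorem and a union over $j$ give (P3), because the balls $B(\zeta,\sqrt d)$ cover $\C^d$.

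\emph{Choice of $u$.}
Fix a realization of $U$ as above. Polynomials vanishing on $Y$ are uniformly dense among continuous functions vanishing on $Y$. Thus, for large $M$, there is a nonempty open set of $p\in\mathcal L_M$ for which $\|u-g\|_\Omega<\varepsilon$ and $G$ takes both signs on $\Omega$. We select such a $p$ for which (P1)--(P3) hold.

\emph{The complex manifold $\Sigma=\{G=0\}$ is connected.}
Let $\varphi=|G|^2$, whose real gradient has length $2|G||\nabla G|$. By (P2) and (P3), each set $\{\varphi\le b\}$ contains only finitely many critical points of $G$, and $|\nabla G|$ is bounded below on $\{\varphi\le a\}$ for some $a>0$. Along the flow
\[
\dot z=-G\,\overline{\nabla G}/|\nabla G|^2,
\]
we have $\dot G=-G$, so the speed is $O(e^{-t})$ on $\{\varphi\le a\}$. The flow therefore retracts this set continuously onto $\Sigma$.

Let $b>a$ be a regular value of $\varphi$. By (P3), $|\nabla\varphi|$ tends to infinity at infinity within $\{a\le\varphi\le b\}$, so the Palais--Smale condition holds there. At each critical point in this region, the Hessian of $\log\varphi=2\operatorname{Re}\log G$ is the real part of a nondegenerate complex quadratic form, hence has index $d$. By Morse theory \cite{Palais}, $\{\varphi\le b\}$ is obtained from $\{\varphi\le a\}$, up to homotopy, by attaching $d$-cells. Since $d\ge2$, this does not merge path components. Any two points of $\Sigma$ are joined by a segment lying in some $\{\varphi\le b\}$. They are thus joined within $\{\varphi\le a\}$, and in turn within $\Sigma$.

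\emph{Uniqueness.}
Let $v\in\Hc$ vanish on $\Sigma\cap\Omega$. Since $G$ changes sign, it has a zero in $\Omega^\circ$. Near this zero, $\Sigma$ is the graph of a holomorphic function of $d-1$ variables that is real for real arguments. So $v$ vanishes on an open piece of $\Sigma$, hence on all of $\Sigma$. By (P2), $Q=v/G$ is entire.

From $|v(z)|\le\|v\|_\Hc(1+|z|^2)^d\varpi(z)$ and (P1), the spherical means of $\log^+|Q|$ are $O(\log R)$ along a sequence $R\to\infty$. By subharmonicity, so is the maximum of $\log^+|Q|$ on $\{|z|\le R/2\}$. Hence $Q$ is a polynomial.

Suppose that $Q\ne0$. After a unitary change of variables, which preserves the integral in \eqref{Fock}, its leading coefficient in $z_1$ is a constant $c\ne0$. Now, for any univariate entire function $F$ and any $\lambda\in\C$,
\[
\int_\C|(z-\lambda)F(z)|^2e^{-|z|^2}dz\ge\int_\C|F(z)|^2e^{-|z|^2}dz .
\]
For $\lambda=0$, this is read off the Taylor coefficients, and the general case follows by considering $F(z+\lambda)e^{-z\bar\lambda}$. Factor $Q$ in $z_1$, apply this inequality to each factor, and integrate over the other variables. We find $|c|\,\|G\|_\Hc\le\|v\|_\Hc<\infty$. Then $f=G+u\in\Hc$, which is excluded. Therefore $Q=0$ and $v=0$.
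\end{proof}

\end{document}
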